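# A Capacity-Oblivious List of Packings for the Multiple Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *multiple knapsack problem* (MKP) asks for a most profitable packing of some of $n$ items into bins of arbitrary capacities. The approximation scheme of Chekuri and Khanna begins by guessing which items to pack, and this guess does not look at the bins. We ask whether the packing itself can be guessed without looking at the bins, and we show that it can. From the items alone we compute a list of $n^{O(\epsilon^{-1}\log^3(1/\epsilon))}$ ways to group some of the items into bundles. For any number of bins with any capacities, some member of the list fits with one bundle per bin and has profit at least $(1-\epsilon)\mathrm{OPT}$.

If capacities may instead be exceeded by a factor $1+\epsilon$, a list of length $n^{O(\epsilon^{-1}\log(1/\epsilon))}$ attains the full optimal profit. For small $\epsilon$ and $n\ge\epsilon^{-4}$, the second exponent is optimal up to a constant factor, and the first up to a factor $O(\log^3(1/\epsilon))$. If each bin also has its own limit on the number of items, no list of polynomial length achieves ratio $7/8$. As a consequence of the first list, we obtain a PTAS under any downward closed constraint on the bin loads for which given bundles can be assigned to distinct bins in polynomial time.

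## 1 Introduction

An instance of the multiple knapsack problem has a set $\mathcal S$ of $n$ items, with sizes $s(i)>0$ and profits $p(i)\ge 0$, and a set $\mathcal B$ of bins with capacities $c(j)$. We write $\mathrm{OPT}(\mathcal B)$ for the largest profit of an item set that can be packed in $\mathcal B$.

Chekuri and Khanna [4] gave a polynomial time approximation scheme (PTAS) for MKP in two steps. The first lists $n^{O(1/\epsilon^3)}$ item sets, one of which is packable and nearly optimal. The second packs most of that set. They point out that the first step makes no use of the bins. The second relies on them throughout: it sorts them into blocks, classifies items as large or small relative to each block, and solves a linear program in their capacities. We ask whether this dependence is necessary.

A *bundle* is a nonempty set of items, whose size and profit are the sums over its items. A *bundling* is a family of disjoint bundles, and it need not cover $\mathcal S$. A bundling *fits* $\mathcal B$ if all its bundles can be assigned to distinct bins that are large enough for them. This is tested by sorting. We study the following problem.

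*Capacity-Oblivious MKP:*

INSTANCE: A set $\mathcal S$ of $n$ items and a number $\epsilon>0$. No bins are given.

OBJECTIVE: Find a short list of bundlings such that, for every set of bins $\mathcal B$, some member fits $\mathcal B$ and has profit at least $(1-\epsilon)\mathrm{OPT}(\mathcal B)$.

Such a list is an approximate Pareto set whose objectives are the profit and the coordinates of the sorted load vector. There can be $n$ load coordinates, and all of them must be respected exactly. Standard rounding leaves logarithmically many distinct sizes and capacities. Spending $\Theta(\log n)$ bits on each of them would only give a quasi-polynomial list.

**Results** We construct a list of polynomial length for every fixed $\epsilon$ (Theorem 1). Equivalently, every packing is dominated, up to a factor $1-\epsilon$ in profit, by one that can be described in $O_\epsilon(\log n)$ bits to anyone who knows the items. The construction is deterministic and solves no linear program.

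Two ideas keep the description short. First, the smaller items of crowded bins can be merged along a single monotone staircase. This leaves a constant number of objects per bin. Second, any pairing of objects can be replaced by one that uses few types of pairs, each joining objects of comparable rank in the size order. Repeated pairing then leaves one object per bin.

We also treat the variant in which capacities are relaxed and profit is not, and we prove lower bounds. Table 1 collects the results. The first lower bound holds even for lists of item sets, so it also applies to the guessing step of [4].

| Guarantee | Length that suffices | Length needed in the worst case |
|---|---|---|
| Profit $(1-\epsilon)\mathrm{OPT}$, exact capacities | $n^{O(\epsilon^{-1}\log^3(1/\epsilon))}$ | $n^{\Omega(1/\epsilon)}$ |
| Profit $\mathrm{OPT}$, capacities times $1+\epsilon$ | $n^{O(\epsilon^{-1}\log(1/\epsilon))}$ | $n^{\Omega(\epsilon^{-1}\log(1/\epsilon))}$ |
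| Profit $\frac78\mathrm{OPT}$, bins with item limits | | $n^{\Omega(\log\log n)}$ |

Table 1: Lengths of lists. The first two lower bounds assume $\epsilon\le 1/40$ and $n\ge\epsilon^{-4}$. The third holds for infinitely many $n$.

Since one list serves all capacities, it also solves problems in which the capacities have to be chosen. For example, we obtain a PTAS when each bin has its own nondecreasing cost as a function of its load and the total cost has a hard budget. To our knowledge no PTAS was known in this generality.

**Related work** Jansen [12] gave an efficient PTAS for MKP. For one known set of bins it is faster than ours, and Theorem 3 shows that no list can match it. Alemán Espinosa, Ibrahimpur and Swamy [1] recently extended the PTAS to related machines whose load vector has a budget in a monotone symmetric norm. Their theorem is a special case of Corollary 1.

The approximate Pareto sets of Papadimitriou and Yannakakis [13] round the objectives and have size exponential in their number. Gupta, Moondra and Singh [9], building on Chakrabarty and Swamy [3], give polynomial portfolios that approximately minimize every monotone symmetric norm. Fitting a set of bins is a nonconvex condition on the load vector, and their guarantee does not cover it. For scheduling on related machines, Dhangwatnotai et al. [5] use a quasi-polynomial family of job partitions that does not depend on the speeds. Theorem 2 reduces such a family to polynomial size.

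We use several known techniques:

- Our grouping is the shifting of Fernandez de la Vega and Lueker [8], with groups of growing cardinality as in Fairstein et al. [7].
- Section 2.2 counts guesses as in [4]. It selects items by size groups with profit targets, an idea also used in [1].
- Claim 2 is the Eisenbrand–Shmonin argument [6] for columns of small $\ell_1$ norm; see also [2].
- Gluing items into larger objects is used in bin packing by Hoberg and Rothvoss [10].

**Organization** Section 2 constructs the main list, and Section 3 the list with full profit. Section 4 proves the lower bounds. Section 5 applies the main list to constraints on the load vector.

## 2 A Polynomial List for the Multiple Knapsack Problem

Throughout the paper $n\ge2$ and $0<\epsilon\le1/2$. To *guess* a quantity is to try all its possible values and to drop those for which the construction fails. The values tried never depend on $\mathcal B$. The bins appear only in the analysis, where they single out a correct guess.

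For a finite multiset $X$ of positive numbers and $t>0$, let $N_X(t)$ be the number of members of $X$ that are at least $t$. We apply this notation to item sets and bundlings through their sizes. Inequalities between such functions are meant for all $t>0$. Call $X$ *$k$-packable* if its members can be packed in $\mathcal B$ with at most $k$ in each bin. Thus a bundling fits exactly when it is 1-packable.

If $N_X\le N_Y$, then the $r$th largest member of $X$ is at most the $r$th largest member of $Y$. In that case $X$ is $k$-packable whenever $Y$ is.

Fix $\delta\le1/16$ with $1/\delta$ an integer, to be chosen later. The construction has three steps.

1. GUESSING ITEMS: Find a packable item set of nearly optimal profit.
2. MERGING TRAILING ITEMS: Turn it into a bundling that is $(4/\delta^2+1)$-packable.
3. MERGING IN PAIRS: Repeatedly halve the number of bundles per bin.

### 2.1 Thinning and Grouping

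We will allow small relative errors in the functions $N_X$. The next lemma removes such an error without knowing the multiset against which it is measured.

**Lemma 2.1** *Given a bundling $P$ and $0<\eta\le1$, we can compute $P'\subseteq P$ with $p(P')\ge(1-\eta)p(P)$ such that $N_{P'}\le N_Y$ for every multiset $Y$ with $N_P\le(1+\eta)N_Y$.*

**Proof.** Let $q=\lfloor1/\eta\rfloor+1$. Sort $P$ by nonincreasing size, cut it into consecutive runs of $q$ bundles, and delete the least profitable bundle of each complete run. This loses at most a fraction $1/q\le\eta$ of the profit.

Fix $t$ and put $a=N_P(t)$ and $b=N_Y(t)$. From $a-b\le\eta b$ we get $(q-1)(a-b)\le b$, that is, $q(a-b)\le a$. Hence $a-b\le\lfloor a/q\rfloor$, and $N_{P'}(t)\le a-\lfloor a/q\rfloor\le b$. □

A *template* is a multiset $Z$ of positive numbers, called *slots*, together with a partition of $Z$ into parts. We write $\Sigma$ for the multiset of the sums of the parts.

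**Lemma 2.2** *Given a bundling $P$ and a template with $N_P\le(1+8\delta)N_Z$, we can compute a bundling $Q$ with $p(Q)\ge(1-16\delta)p(P)$ such that $N_Q\le N_Y$ for every $Y$ with $N_\Sigma\le(1+8\delta)N_Y$.*

**Proof.** Apply Lemma 2.1 with $\eta=8\delta$, obtaining $P'$ with $N_{P'}\le N_Z$. Put the $r$th largest bundle of $P'$ into the $r$th largest slot, and merge the bundles that land in the same part. The resulting bundling $Q_0$ has $N_{Q_0}\le N_\Sigma$. Apply Lemma 2.1 again, to $Q_0$. □

We group all sorted sequences in the same way. Define
$$r_0=0,\qquad n_g=\lfloor\delta r_{g-1}\rfloor+1,\qquad r_g=r_{g-1}+n_g .$$
In a nonincreasing sequence, *group* $g$ consists of the $n_g$ positions $r_{g-1}+1,\dots,r_g$.

**Claim 1** *(a) $r_g\ge(1+\delta)r_{g-1}$ and $r_g\le2n_g/\delta$.*

*(b) For every integer $r\ge0$, the groups contained in the first $r$ positions have at least $r/(1+\delta)$ positions in total. The groups that meet the first $r$ positions have at most $(1+\delta)r$.*

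**Proof.** Part (a) follows from $n_g>\delta r_{g-1}$. For (b), if $r_{g-1}\le r<r_g$, then $r\le r_g-1\le(1+\delta)r_{g-1}$. If $r_{g-1}<r\le r_g$, then $r_g\le(1+\delta)(r_{g-1}+1)\le(1+\delta)r$. □

Let $d$ be the least index with $r_d\ge n$. By (a), $d=O(\delta^{-1}\log n)$. To count guesses we use the fact that the number of $u$-tuples of nonnegative integers with sum at most $v$ is
$$\binom{u+v}{u}\le\bigl(e(1+v/u)\bigr)^u. \tag{1}$$

Given a bundling $P$, sort it by nonincreasing size and let $a_g$ be the smallest size in group $g$. The *rounded multiset* $\check P$ has $n_g$ slots of size $a_g$ for each group $g$ that $P$ fills completely. By Claim 1(b),
$$N_{\check P}\le N_P\le(1+\delta)N_{\check P}. \tag{2}$$

### 2.2 Guessing Items

The list of [4] would suffice here for a polynomial bound. The following version gives a smaller exponent.

**Lemma 2.3** *We can list $n^{O(1)}(1/\delta)^{O(d)}$ item sets such that, for every $\mathcal B$, one of them is packable and has profit at least $(1-2\delta)\mathrm{OPT}(\mathcal B)$.*

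**Proof.** We include the empty set, so assume $\mathrm{OPT}(\mathcal B)>0$. Fix an order of all items by nonincreasing size. Let $U$ be an optimal set, and let $U_1,\dots,U_f$, with $f\le d$, be its groups in this order. The last group may be incomplete.

Guess $|U|$, which determines every $|U_g|$. Guess a number $\Lambda$ with $p(U)/2<\Lambda\le p(U)$ among the numbers $2^jp(i)$, where $i\in\mathcal S$ and $0\le j\le\log_2n$. Put $\lambda=\delta\Lambda/d$ and guess the integers $k_g=\lfloor p(U_g)/\lambda\rfloor$. Their sum is at most $2d/\delta$, so by (1) there are $(1/\delta)^{O(d)}$ choices.

Now read the items from last to first, in stages $g=f,f-1,\dots,1$. Stage $g$ continues from where the preceding stage stopped. It stops as soon as the items read in this stage include $|U_g|$ items of total profit at least $k_g\lambda$, and it selects them.

Stage $g$ stops no later than at the first item of $U_g$ in the fixed order. Indeed, by induction the stage begins before any item of $U_g$ has been read, and $U_g$ itself satisfies the stopping condition. So no item selected in stage $g$ is larger than the largest item of $U_g$.

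By Claim 1(b), the selected set $S$ has $N_S\le(1+\delta)N_U$. Also $p(S)\ge p(U)-d\lambda\ge(1-\delta)p(U)$. Apply Lemma 2.1 with $\eta=\delta$ to the singletons of $S$. □

### 2.3 Guessing Bundles

In both remaining steps we guess a template whose slots come from $\check P$, and then apply Lemma 2.2. The templates do not depend on profits.

#### 2.3.1 Merging Trailing Items

**Lemma 2.4** *Let $k=4/\delta^2$. Given a bundling $P$, we can list $(1/\delta)^{O(d)}$ bundlings such that, whenever $P$ is packable in $\mathcal B$, one of them is $(k+1)$-packable and has profit at least $(1-16\delta)p(P)$.*

**Proof.** By (2), $\check P$ is packable. Fix a packing of it. In each bin, call the $k$ slots of lowest group index *leading*, or all slots if there are fewer than $k$. Call the others *trailing*.

Let $V_1\ge V_2\ge\cdots$ be the total sizes of the trailing slots in the individual bins, continued with zeros. At most $n$ of these numbers are positive. Let $Y$ consist of the leading slots and the positive $V_j$. Then $Y$ is $(k+1)$-packable.

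*The staircase.* Lay the trailing slots end to end on an interval, in increasing order of group index. Cut the interval into consecutive segments $h=1,\dots,d$, where segment $h$ has length $V_{r_{h-1}+1}+\dots+V_{r_h}$. Let $y_{gh}$ be the number of slots of group $g$ in segment $h$, counting cut slots fractionally. Let $\ell_g$ be the number of leading slots of group $g$. Then
$$\ell_g+\sum_hy_{gh}=n_g,\qquad \sum_ga_gy_{gh}\le n_hV_{r_{h-1}+1}. \tag{3}$$
The set $E=\{(g,h):y_{gh}>0\}$ is contained in a monotone lattice path in $\{1,\dots,d\}^2$. So $|E|\le2d$, and there are $2^{O(d)}$ possibilities for $E$. Let $D_g$ be the number of $h$ with $(g,h)\in E$.

*The guesses.* Round $\ell_g$ down to a multiple $\ell'_g$ of $\lceil\delta n_g\rceil$. For $(g,h)\in E$, round $y_{gh}$ down to a multiple $y'_{gh}$ of $\delta n_g/D_g$. Each $\ell'_g$ has at most $1/\delta+1$ possible values. The multipliers of the $y'_{gh}$ have sum at most $\sum_gD_g/\delta\le2d/\delta$. By (1), there are $(1/\delta)^{O(d)}$ choices of $(E,\ell',y')$.

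*The template.* For each $g$, take $\ell'_g$ parts that consist of one slot of size $a_g$. For each $h$, take $n_h$ identical parts, each containing $\lfloor y'_{gh}/n_h\rfloor$ slots of size $a_g$ for every $g$ with $(g,h)\in E$. Omit empty parts.

By (3), a part made for segment $h$ has sum at most $V_{r_{h-1}+1}$, the largest entry of group $h$ in the sequence $(V_j)$. Claim 1(b) and $\ell'_g\le\ell_g$ therefore give $N_\Sigma\le(1+\delta)N_Y$.

*The number of slots.* Rounding $\ell_g$ loses at most $\delta n_g$ slots of group $g$, and so does rounding all the $y_{gh}$. Taking floors loses at most $\sum_{h:(g,h)\in E}n_h$ more. We show that this sum is also at most $\delta n_g$.

A bin with a trailing slot from groups $1,\dots,g$ has $k$ leading slots from those groups. There are therefore at most $b=\lfloor r_g/k\rfloor$ such bins. So the trailing slots of these groups cover an initial part of the interval of length at most $V_1+\dots+V_b$. Segment $h$ starts at $V_1+\dots+V_{r_{h-1}}$, and hence $(g,h)\in E$ implies $r_{h-1}<b$. By Claim 1,
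$$\sum_{h:(g,h)\in E}n_h\le(1+\delta)b\le\frac{2r_g}{k}\le\frac{4n_g}{\delta k}=\delta n_g .$$

The template thus has at least $(1-3\delta)n_g$ slots from each group $g$ of $\check P$. With (2) this gives $N_P\le\frac{1+\delta}{1-3\delta}N_Z\le(1+8\delta)N_Z$. Lemma 2.2 yields a bundling $Q$ with $N_Q\le N_Y$ and the required profit. □

#### 2.3.2 Merging in Pairs

We need a bound on the support of an integer solution that is linear in the number of equations.

**Claim 2** *Let $A$ be a nonnegative integer matrix with $\rho\ge1$ rows in which every column has sum 3. If $Ax=b$ has a nonnegative integer solution, then it has one with fewer than $6\rho$ nonzero entries.*

**Proof.** There are finitely many solutions. Choose one that maximizes $\|x\|_2$, and suppose its support contains $6\rho$ columns. These columns have $64^\rho$ subsets. The sum of any subset is a nonnegative integer vector with coordinate sum at most $18\rho$. By (1) there are at most $(19e)^\rho<64^\rho$ such vectors, so two subsets have the same sum.

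Let $z\ne0$ be the difference of their indicator vectors. Both $x+z$ and $x-z$ are nonnegative integer solutions, and one of them has larger norm than $x$. This is a contradiction. □

**Lemma 2.5** *Given a bundling $P$, we can list $(1/\delta)^{O(d)}$ bundlings such that, whenever $P$ is $\kappa$-packable in $\mathcal B$, one of them is $\lceil\kappa/2\rceil$-packable and has profit at least $(1-16\delta)p(P)$.*

**Proof.** Pack $\check P$ with at most $\kappa$ slots per bin. Pair the slots within each bin, leaving at most one slot single. This is a template on $\check P$, and its multiset of sums $Y$ is $\lceil\kappa/2\rceil$-packable. Each part has at most two slots, so
$$N_{\check P}\le2N_Y. \tag{4}$$

A pair has *type* $(g,g')$, where $g\le g'$, if its slots come from groups $g$ and $g'$. Put $W=1/\delta^2$. Call the type *near* if $g'-g<W$ and *far* otherwise.

We make three changes to the template. None of them depends on $t$, but to measure their effect we fix $t>0$. Let $\gamma$ be the number of groups of $\check P$ with $a_g\ge t$, so that $N_{\check P}(t)=r_\gamma$. Breaking a pair of type $(g,g')$ into two single slots raises $N_\Sigma(t)$ by at most one, and only if $g'\le\gamma$.

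*First, break all far pairs.* A far pair with $g'\le\gamma$ has $g\le\gamma-W$. There is no such pair if $\gamma\le W$. Otherwise, by Claim 1(a), their number is at most
$$r_{\gamma-W}\le(1+\delta)^{-W}r_\gamma\le2^{-1/\delta}r_\gamma\le\delta r_\gamma .$$

*Second, rearrange the near pairs, if there are any, so that few types occur.* Sort them by nonincreasing sum. Let $m_h$ be the number of pairs in group $h$ of this sequence, and let $b_h$ be the largest sum in that group. Introduce a variable $x_{gg'h}$ for every nonempty group $h$ and every near type $(g,g')$ with $a_g+a_{g'}\le b_h$. It counts pairs of that type assigned to $h$. Impose two kinds of equations:

- For each $h$, exactly $m_h$ pairs are assigned to $h$.
- For each $g$, the pairs use exactly as many slots of group $g$ as the present near pairs do.

There are at most $2d$ equations, every column has sum 3, and the present pairs give a solution. By Claim 2, the same slots can be paired using fewer than $12d$ near types. A new pair assigned to $h$ has sum at most $b_h$. By Claim 1(b), the number of near pairs with sum at least $t$ grows by a factor of at most $1+\delta$. This raises $N_\Sigma(t)$ by at most $\delta N_Y(t)$.

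*Third, round the multiplicities.* Let $u_g=\lceil\delta n_g/W\rceil$. For each type $(g,g')$, break at most $u_g-1$ pairs so that the number remaining is a multiple of $u_g$. At most $W$ near types have first index $g$, so at most $\delta n_g$ pairs with first index $g$ are broken. This raises $N_\Sigma(t)$ by at most $\sum_{g\le\gamma}\delta n_g=\delta r_\gamma$.

By (4), the final template satisfies
$$N_\Sigma\le(1+\delta)N_Y+2\delta N_{\check P}\le(1+5\delta)N_Y .$$

It remains to count the possible templates. We choose fewer than $12d$ of the at most $dW$ near types, which can be done in at most $(eW)^{12d}$ ways. For each chosen type we specify a multiplier of at most $n_g/u_g\le W/\delta$. All other slots are single. So there are $(1/\delta)^{O(d)}$ possibilities.

The slots of the template are all of $\check P$, so (2) allows us to apply Lemma 2.2. It yields a bundling $Q$ with $N_Q\le N_Y$ and the required profit. □

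Combining the three steps gives the main result.

**Theorem 1** *Given $n$ items and $\epsilon$, we can compute a list of $n^{O(\epsilon^{-1}\log^3(1/\epsilon))}$ bundlings such that, for every set of bins $\mathcal B$, some member fits $\mathcal B$ and has profit at least $(1-\epsilon)\mathrm{OPT}(\mathcal B)$. The running time is at most this bound times a polynomial in the input length.*

**Proof.** Let $R=\lceil\log_2(4/\delta^2+1)\rceil$. Start with the sets of Lemma 2.3, viewed as bundlings of singletons. Replace each by its list from Lemma 2.4. Then, $R$ times, replace each current bundling by its list from Lemma 2.5.

For any $\mathcal B$, the correct guesses lead to a 1-packable bundling with profit at least $(1-16\delta(R+2))\mathrm{OPT}(\mathcal B)$. Choose $1/\delta=\Theta(\epsilon^{-1}\log(1/\epsilon))$ so that $16\delta(R+2)\le\epsilon$. The number of sequences of guesses is
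$$n^{O(1)}(1/\delta)^{O(dR)}=n^{O(\delta^{-1}\log^2(1/\delta))}=n^{O(\epsilon^{-1}\log^3(1/\epsilon))}.$$
Each sequence is processed in time polynomial in the input length and $1/\delta$. □

## 3 A List with Full Profit

We now allow every capacity to be multiplied by $1+\epsilon$, and write $(1+\epsilon)\mathcal B$ for the enlarged bins. As in [5], we run a scheduling algorithm on a family of rounded instances. The new ingredient is the following lemma, which keeps the family polynomial. It records each count only to a precision given by the sum of much earlier counts.

In this section
$$\delta=\epsilon/14,\qquad L=\lceil\log_{1+\delta}(2/\delta^2)\rceil,\qquad T=\lceil\log_{1+\delta}(n/\delta)\rceil .$$
For a vector $y$, write $Y_t=y_1+\dots+y_t$, with $Y_t=0$ for $t\le0$.

**Lemma 3.1** *We can list a set $\mathcal N$ of at most $(n+1)^{2L}2^T$ vectors in $\mathbb Z_{\ge0}^T$ with the following property. For every $x\in\mathbb Z_{\ge0}^T$ with sum at most $n$, some $y\in\mathcal N$ satisfies $y_t\le x_t\le y_t+Y_{t-L}$ for all $t$.*

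**Proof.** For $t=1,\dots,T$ in turn, let $y_t=q_t(1+Y_{t-L})$ be the largest multiple of $1+Y_{t-L}$ that is at most $x_t$. The required inequalities hold, and the integers $q_t$ determine $y$.

We have $1+Y_t\ge(1+q_t)(1+Y_{t-L})$. Multiplying along each residue class modulo $L$ gives $\prod_t(1+q_t)\le(n+1)^L$. The number of sequences satisfying this bound is at most
$$(n+1)^{2L}\sum_{q_1,\dots,q_T\ge0}\ \prod_t(1+q_t)^{-2}=(n+1)^{2L}(\pi^2/6)^T .$$
They can be listed by depth-first search. We keep the vectors with $Y_T\le n$. □

We use the PTAS of Hochbaum and Shmoys [11] for related machines in the following form. For fixed $\delta$, given items that can all be packed in given bins, it finds in polynomial time a packing of all of them that exceeds each capacity by a factor of at most $1+\delta$.

**Theorem 2** *Given $n$ items, we can compute a list of $n^{O(\epsilon^{-1}\log(1/\epsilon))}$ bundlings such that, for every $\mathcal B$, some member fits $(1+\epsilon)\mathcal B$ and has profit at least $\mathrm{OPT}(\mathcal B)$. The running time is polynomial for fixed $\epsilon$.*

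**Proof.** We include the empty bundling, so assume $\mathrm{OPT}(\mathcal B)>0$. Given $C>0$, put $C_t=C(1+\delta)^{1-t}$. A positive number is in *class* $t\le T$ if it lies in $(C_{t+1},C_t]$. It is *tiny* if it is at most $C_{T+1}$. Since $\sum_{u\ge L}(1+\delta)^{-u}\le\delta$ and $C_{T+1}\le\delta C/n$, we have the following fact.

$(*)$ Take one number of class $t$, at most one number from each class $t'\ge t+L$, and, if $t=1$, at most $n$ tiny numbers. Their sum is at most $(1+2\delta)C_t$.

*Choosing the items.* Let $U$ be an optimal set, and guess its largest size $C$. Let $x_t$ count the items of $U$ in class $t$, and guess the vector $y$ of Lemma 3.1. Let $S$ consist of all tiny items and, for each $t$, the $y_t+Y_{t-L}$ most profitable items of class $t$, or the whole class if it has fewer. Then $p(S)\ge p(U)$.

In the optimal packing, let $x_t$ of the chosen items of class $t$ replace those of $U$. At most $Y_{t-L}\le x_1+\dots+x_{t-L}$ chosen items of that class remain. Add them to the places of distinct items of $U$ in classes at most $t-L$. Add the tiny items to the place of the largest item of $U$. By $(*)$, this packs $S$ in $(1+\delta)(1+2\delta)\mathcal B$.

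*Choosing the bundles.* Consider the at most $n$ positive loads in this packing of $S$. Let $s$ be the largest item size in $S$. The largest load lies in $[s,ns]$, so we can guess a new $C=s(1+\delta)^i$, with $0\le i\le T$, for which that load is in class 1. Let $x_t$ now count the loads in class $t$, and guess the corresponding $y$. Note that $y_1=x_1\ge1$.

Keep $y_t$ bins of class $t$. Empty the other bins of that class into distinct kept bins of classes at most $t-L$. Empty the bins of tiny load into one bin of class 1. By $(*)$, $S$ can be packed into the set of bins that has $y_t$ bins of capacity $(1+2\delta)C_t$ for each $t$.

This set of bins is determined by the guesses. Run the Hochbaum–Shmoys algorithm on it, and list the resulting bundling. Each kept bin of class $t$ originally had load greater than $C_t/(1+\delta)$. Hence the bundling fits $\mathcal B$ enlarged by the factor
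$$(1+\delta)^3(1+2\delta)^2\le e^{7\delta}\le1+\epsilon .$$
The number of guesses is at most $n(T+1)|\mathcal N|^2=n^{O(\epsilon^{-1}\log(1/\epsilon))}$. □

## 4 Lower Bounds

The bounds in this section use no complexity assumption.

### 4.1 The Dependence on $\epsilon$

The first bound allows the chosen items to be packed arbitrarily once the bins are known. It therefore applies to lists of bundlings as well.

**Theorem 3** *For $\epsilon\le1/40$ and $n\ge\epsilon^{-4}$ there is a set of at most $n$ items with the following property. Any family of item sets that contains, for every $\mathcal B$, a packable set of profit at least $(1-\epsilon)\mathrm{OPT}(\mathcal B)$ has $n^{\Omega(1/\epsilon)}$ members.*

**Proof.** Let $\beta=32\epsilon$ and $D=\lfloor(\ln n)/(4\beta)\rfloor\ge1$. Put $v_g=(1+\beta)^{-g}$ and $m_g=\lceil(1+\beta)^g\rceil$, so that $1\le m_gv_g\le2$. For each $g=0,\dots,D$, create $m_1+\dots+m_D$ items of profit $v_g$ and size $2+v_g$. There are at most $4D^2n^{1/4}$ items. This is at most $n$, because $D\le n^{1/4}(\ln n)/128$ and $\ln n\le8n^{1/8}$.

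For $\sigma\in\{0,1\}^D$, let $\mathcal B_\sigma$ have $m_g$ bins of capacity $2+v_{g-\sigma_g}$ for each $g=1,\dots,D$. Every bin holds at most one item, so
$$\mathrm{OPT}(\mathcal B_\sigma)=\sum_gm_gv_g(1+\beta\sigma_g)\le4D .$$

Listed in order of $g$, the capacities are nonincreasing for every $\sigma$. Hence a set that is packable in both $\mathcal B_\sigma$ and $\mathcal B_\tau$ is packable in $\mathcal B_{\sigma\wedge\tau}$, where $\wedge$ is the coordinatewise minimum. Suppose such a set is within a factor $1-\epsilon$ of optimal for both. With $\Delta$ the Hamming distance of $\sigma$ and $\tau$, we get
$$\beta\Delta\le\mathrm{OPT}(\mathcal B_\sigma)+\mathrm{OPT}(\mathcal B_\tau)-2\,\mathrm{OPT}(\mathcal B_{\sigma\wedge\tau})\le8\epsilon D .$$

Thus the vectors served by one set lie in a Hamming ball of radius $D/4$. By Hoeffding's inequality, this ball contains at most a fraction $e^{-D/8}$ of the cube. The family therefore has at least $e^{D/8}=n^{\Omega(1/\epsilon)}$ members. □

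**Theorem 4** *For $\epsilon\le1/40$ and $n\ge\epsilon^{-4}$ there is a set of at most $n$ items of unit profit for which every list with the guarantee of Theorem 2 has $n^{\Omega(\epsilon^{-1}\log(1/\epsilon))}$ members.*

**Proof.** Let $q=\lfloor1/(5\epsilon)\rfloor$, $K=1+\lfloor\log_8q\rfloor$ and $M=\lfloor n/(2qK)\rfloor$. For $1\le i\le q$ and each *scale* $0\le j<K$, create $2M$ items of size $(q+i)8^j$.

Choose integers $y_{ij}\in\{0,\dots,M\}$. Form $y_{ij}$ pairs among the items of size $(q+i)8^j$, and leave the others single. Let $\mathcal B_y$ have one bin for each pair and each single item, with capacity exactly its size. All items can be packed in $\mathcal B_y$, so the list must contain a bundling of all items that fits $(1+\epsilon)\mathcal B_y$.

A capacity of scale $j$ is a multiple of $8^j$ and is at most $4q\cdot8^j$. The enlargement adds less than $8^j\le q$, which is less than the size of any item. An enlarged bin also cannot hold an item of a higher scale.

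We claim that each bin is filled exactly to its original capacity by items of its own scale. Assume this for all scales above $j$. Then all items of scale $j$ lie in bins of scale $j$. Their total size in any such bin is a multiple of $8^j$, and so is at most the original capacity. Summing over these bins forces equality in each, and no further item fits. This proves the claim.

So the multiset of bundle sizes is the multiset of capacities of $\mathcal B_y$. It determines $y$, since the value $2(q+i)8^j$ occurs exactly $y_{ij}$ times. As $M+1>n/(2q^2)\ge\sqrt n$, the list has at least $(M+1)^{qK}\ge n^{qK/2}$ members. □

### 4.2 Bins with Item Limits

Suppose each bin also has its own limit on the number of items it may hold. Both fitting and $\mathrm{OPT}$ now refer to the capacities and the limits. This small extension already rules out polynomial lists.

**Theorem 5** *With item limits, for infinitely many $n$ there is a set of $n$ items such that any list that contains, for every $\mathcal B$, a fitting bundling of profit at least $\frac78\mathrm{OPT}(\mathcal B)$ has $n^{\Omega(\log\log n)}$ members.*

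**Proof.** Let $H$ be even, $M_g=16^{H+g}$ for $g=1,\dots,H$, and $n=\sum_gM_g$. Then $H=\Theta(\log n)$. Class $g$ has $M_g$ items of profit $1/M_g$ and size $s_g=(2n)^{-g}$.

For $\kappa\in\{16,16^2,\dots,16^H\}^H$, let $\mathcal B_\kappa$ have $M_g/\kappa_g$ bins of class $g$, each with capacity $\kappa_gs_g$ and limit $\kappa_g$. Then $\mathrm{OPT}(\mathcal B_\kappa)=H$.

A fitting bundling of profit at least $7H/8$ contains at least $\frac34M_g$ items of class $g$ for at least $H/2$ values of $g$. Fix such a $g$. Its items are too large for bins of later classes. The limits of all earlier classes sum to at most $M_g/15$. Among bins of class $g$, those holding fewer than $\kappa_g/8$ items hold at most $M_g/8$ items in total.

Since $\frac34-\frac1{15}-\frac18>\frac12$, more than half of class $g$ lies in bundles whose cardinality is in $[\kappa_g/8,\kappa_g]$. These ranges are disjoint for different values of $\kappa_g$. For a given bundling and a given $g$, at most one value has this property.

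One bundling therefore serves at most $2^HH^{H/2}$ of the $H^H$ vectors $\kappa$. The list has at least $(\sqrt H/2)^H=n^{\Omega(\log\log n)}$ members. □

## 5 Constraints on the Load Vector

Let $\mathcal F\subseteq\mathbb R_{\ge0}^m$ be nonempty and downward closed. We seek a most profitable assignment of some of the items to $m$ bins whose load vector lies in $\mathcal F$. MKP is the case in which $\mathcal F$ is a box.

The *placement problem* for $\mathcal F$ is the following. Given at most $m$ positive numbers, assign them to distinct bins so that the load vector lies in $\mathcal F$, or report that this is impossible.

**Corollary 1** *A $(1-\epsilon)$-approximation can be found by solving $n^{O(\epsilon^{-1}\log^3(1/\epsilon))}$ placement problems. In particular, there is a PTAS whenever placement takes polynomial time.*

**Proof.** Try to place each member of the list of Theorem 1 that has at most $m$ bundles, and return the most profitable success. Let $\mathcal B$ have as its capacities the loads of an optimal solution. Some member fits $\mathcal B$ and has at least $1-\epsilon$ times the optimal profit. It can be placed because $\mathcal F$ is downward closed. □

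Placement takes polynomial time in each of the following cases, and the constraint is met exactly.

1. *Symmetric constraints.* The set $\mathcal F$ is invariant under permutations and is given by a membership oracle. It need not be convex. One query decides placement.

2. *Norm budgets on related machines* [1]. The loads, divided by given speeds, must obey a bound in a monotone symmetric norm. It is optimal to give larger numbers to faster machines. Indeed, for $a\ge b$ and $u\ge v$, the pair $(a/u,b/v)$ is weakly majorized by $(a/v,b/u)$.

3. *Load-dependent costs.* Bin $j$ has an arbitrary nondecreasing cost function $f_j$ with $f_j(0)=0$, computable in polynomial time and possibly taking the value $\infty$. The total cost must stay within a budget. Placement is minimum cost bipartite matching. If the nonempty bins must also be independent in a given matroid, it is weighted matroid intersection.

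4. *Random capacities.* The capacities are independent, with explicitly given finite distributions. The probability that no bin overflows must reach a given threshold. Placement is an assignment problem that maximizes a product of probabilities.

## 6 Conclusions

For fixed $\epsilon$, both the selection and the grouping of items in MKP can be narrowed to polynomially many candidates before the bins are known. The bins are needed only to choose among the candidates.

For small $\epsilon$ and $n\ge\epsilon^{-4}$, we have determined the exponent of the shortest list up to a constant factor when capacities may be enlarged. With exact capacities, a gap remains between $\Omega(1/\epsilon)$ and $O(\epsilon^{-1}\log^3(1/\epsilon))$. Two of the three logarithmic factors come from performing the rounds of pairing separately, so handling all rounds at once is a natural way to narrow it.
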